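\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Bbf}{{\bm B}}
\newcommand{\Xbf}{{\bm X}}
\newcommand{\trans}{^{\sf T}}

\title{Approximation and Estimation of Smooth Regions\\ by Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regression replaces a coefficient image by an array of CP rank $R$. The signals it is meant to find are regions, which rarely have low rank. We show that the indicator of every compact region in $\R^D$ with smooth boundary can be approximated with squared error $O(R^{-2/D})$, and with squared error $O(R^{-3/4})$ if $D=3$ and the boundary is analytic. We prove matching lower bounds under a curvature condition that holds for almost every linear image of every such region. For even $D$ they cover all approximations of rank $R$. For odd $D$, including $D=3$, they cover stagewise expansions and, up to a logarithm, the nuclear norm, but not unrestricted rank. For analytic regions and $D=4$ the only exponents are $1$ and $1/2$, and an ellipsoid has the first exactly when it is aligned with the grid. For curved regions, standard normal covariates and stated ranges of rank and sample size, we determine the order of the error of the maximum likelihood estimate when $D$ is even. We do the same, up to logarithms, for the nuclear norm regularized estimate when $D\ge3$ and the boundary is analytic.
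\end{abstract}

\section{Introduction}

The tensor regression model of \citet{ZLZ} relates a clinical outcome to an image through a coefficient array that is a sum of $R$ outer products. For an image with $p^D$ voxels it has about $DRp$ parameters. The value of this reduction depends on how large $R$ has to be. In neuroimaging the signal is a region of interest, and anatomy gives no reason for a region to have low rank. Zhou, Li and Zhu singled out the ability of the model to represent specific shapes as a critical question, and studied it by simulation for six planar shapes. They also observed that the answer depends on the coordinate system, and left rotation for future work. The question is most pressing for $D=3$ (anatomical MRI) and $D=4$ (functional MRI), where no singular value decomposition is available.

Three lines of work bear on it. The first is the statistical theory of tensor regression \citep{Suzuki,RYC,HWZ}. Its error bounds are stated in terms of the rank or a related measure of the complexity of the signal, and do not say how large that is for a shape. The second is the approximation theory of low rank formats for smoothness classes \citep{Temlyakov,SU} and for special functions such as functions of a sum \citep{BM}. An indicator has less than half a derivative in $L^2$, and using one term per fiber of a grid gives squared error $R^{-1/(D-1)}$. We know of no better general bound. \citet{FUTON} illustrate that oblique features need higher rank than aligned ones. The third is the approximation of edges by wedgelets and curvelets \citep{Donoho,CD}. Its building blocks can be rotated to follow the boundary, which outer products cannot.

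In this article we study the best squared $L^2$ error $e_R$ with which $R$ outer products approximate the indicator of a smooth region. The results are governed by the number
\begin{equation}\label{eq:nu}
\nu=4/3\quad\text{if }D=3,\qquad\qquad \nu=D/2\quad\text{otherwise}.
\end{equation}
We prove that $e_R\lesssim R^{-1/\nu}$, assuming an analytic boundary if $D=3$. For even $D$ this is the exact order for every region that is \emph{curved}, a generic condition that is checked at one boundary point. For odd $D$ and curved regions, no stagewise expansion converges faster, and our approximations have the least possible nuclear norm up to a logarithmic factor. Our results fall short of determining the exponent for unrestricted rank in odd order.

There are two consequences. First, orientation changes the rate. Balls and ellipsoids aligned with the grid have $e_R$ of order $1/R$, up to logarithms, in every dimension. When $D=3$ or $4$ every other ellipsoid is curved, and so is almost every rotation of every region that is not bounded by spheres. Second, the approximation results give the statistical error. With $n$ standard normal images and a curved signal region, the squared error has order $(p/n)^{1/(1+\nu)}$ over the ranges of $n$ specified below. This holds for the maximum likelihood estimate at its best rank when $D$ is even. For $D\ge3$ and analytic boundaries it holds up to logarithms for the nuclear norm regularized estimate. The exponents for $D=2,3,4$ are $1/2$, $3/7$ and $1/3$, so low rank weakens the curse of dimensionality but does not remove it.

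The proofs borrow from harmonic analysis. The cell size in our construction for $D\ne3$ is the parabolic one used for curvelets. The lower bounds for $D\ge4$ use wave packets \citep{CF} and, in odd order, the nonlinear Brascamp--Lieb inequality of \citet{BBBCF}. For $D=3$ the relevant quantity is the web curvature of \citet{BB}, which also underlies the theorem of \citet{ER} and the trilinear inequalities of \citet{Christ}. Our lower bound in that case rests on an observation of \citet{Pham}, made in work on Hausdorff dimension, that a certain Radon transform has fold singularities when this curvature is nonzero.

Section \ref{sec:model} sets up the problem and the geometric conditions. Section \ref{sec:theory} gives the approximation theory. Sections \ref{sec:estimation} and \ref{sec:regularization} treat maximum likelihood and regularized estimation, and Section \ref{sec:discussion} discusses what remains open. All proofs are in the Appendix.

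\section{Model}\label{sec:model}

\subsection{Preliminaries}

Let $D\ge2$ and let $\|\cdot\|$ be the norm of $L^2(\R^D)$. An \emph{atom} is a function $b(x)=b_1(x_1)\cdots b_D(x_D)$ whose factors are real and have unit norm in $L^2(\R)$. For a finite sum of multiples of atoms, $F=\sum_r\lambda_rb^{(r)}$, let $\rank(F)$ be the least number of terms in such a representation. The \emph{nuclear norm} $\|F\|_*$ is the infimum of $\sum_r|\lambda_r|$.

A \emph{region} $\Omega\subset\R^D$ is a nonempty compact $D$-dimensional submanifold with $C^\infty$ boundary. It is \emph{analytic} if its boundary is real analytic. Define
\[
e_R(\Omega)=\inf\{\|\one_\Omega-F\|^2:\ \rank(F)\le R\}.
\]
No constraint is placed on the signs, sizes or smoothness of the factors. In particular, the diverging and nearly cancelling terms that can arise in CP approximation \citep{dSL,ZWH} are allowed.

Cubes and boxes have edges parallel to the axes. We write $x=(x',x_D)$, and the \emph{base} of a cube is its projection on $x'$. Subscripts on a function $f$ denote partial derivatives. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $D$ and $\Omega$.

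\subsection{Motivation and Basic Construction}

A ball is cheap to approximate because its indicator is a step function of a sum $u_1(x_1)+\cdots+u_D(x_D)$. Each harmonic in the Fourier series of the step function then has bounded rank. The next lemma applies this idea in a small cube, where the boundary needs to have the additive form only up to an error $1/K$.

\begin{lemma}\label{lem:cell}
Let $K\ge2$ and let $Q$ be a cube of side $r\in[1/K,1]$ that meets the graph of a Lipschitz function $f(x')$. Suppose that there are measurable functions $A_1,\ldots,A_{D-1}$, and a $C^1$ function $h$ with $1/2\le h'\le3/2$, such that
\begin{equation}\label{eq:add}
\Big|h(f(x'))-\sum_{d<D}A_d(x_d)\Big|\le C/K\quad\text{on the base of }Q.
\end{equation}
Then some $F$ supported in $Q$ satisfies
\[
\rank(F)\lesssim Kr,\qquad \|\one_{Q\cap\{x_D\le f\}}-F\|^2\lesssim r^{D-1}/K,\qquad \|F\|_*\lesssim r^{D/2}\log K,
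\]
with constants depending on $C$, $D$ and the Lipschitz constant.
\end{lemma}

A boundary meets about $r^{1-D}$ cubes, so the total rank is about $Kr^{2-D}$. The tangent plane gives \eqref{eq:add} for $r=K^{-1/2}$, and hence rank $K^{D/2}$. When $D=3$, the Taylor series of $f$ has only one mixed quadratic term, and a suitable $h$ removes it. This permits $r=K^{-1/3}$ and rank $K^{4/3}$, except near points where a coordinate of the normal vanishes.

\subsection{Curved and Flat Regions}

Fix a boundary point and permute the axes so that the boundary is locally a graph $x_D=f(x')$. Let $\eta=(-\nabla f,1)$ be the normal and $H$ the Hessian of $x_D-f(x')$ at that point. The second fundamental form $\II$ is a nonzero multiple of the restriction of $H$ to $\eta^\perp$. The point is \emph{oblique} if no coordinate of $\eta$ is zero.

For $I\subset\{1,\ldots,D\}$, let $T_I$ be the space of tangent vectors whose coordinates outside $I$ vanish. It has dimension $|I|-1$ if the subvector $\eta_I$ is nonzero. We call $\Omega$ \emph{$m$-curved} if at some boundary point there are disjoint sets $I,J$ of size $m$ such that $\eta_I\ne0$, $\eta_J\ne0$, and the pairing $\II:T_I\times T_J\to\R$ is nondegenerate. Every direction is a normal somewhere, so every region is $1$-curved. We also need the space and the projections
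\[
\Lambda=\{(v,Hv+s\eta):v\perp\eta,\ s\in\R\}\subset\R^D\times\R^D,\qquad L_d(v,\xi)=(v_d,\xi_d)\in\R^2 .
\]
We call $\Omega$ \emph{curved} in the following cases.
\begin{itemize}
\item[--] $D$ is even and $\Omega$ is $(D/2)$-curved.
\item[--] $D=3$ and $\partial_1\partial_2\log|f_1/f_2|\ne0$ at some oblique point. This says that the three families of curves cut on the boundary by the coordinate planes have nonzero web curvature.
\item[--] $D\ge5$ is odd and, at some boundary point,
\begin{equation}\label{eq:BL}
\sum_{d=1}^D\dim L_dW\ge2\dim W\quad\text{for every subspace }W\subset\Lambda .
\end{equation}
\end{itemize}

The boundary is \emph{additive} near a point if it is there the zero set of a smooth function $\sum_du_d(x_d)$ with nonzero gradient. For $D\ge3$, we call $\Omega$ \emph{flat} if its boundary is additive near every oblique point. These terms describe the position of the boundary relative to the axes. A ball, for example, is flat.

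\section{Theory}\label{sec:theory}

\subsection{Approximation}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\Omega$ be a region, assumed analytic if $D=3$, and let $\nu$ be given by \eqref{eq:nu}. For every $K\ge2$ there is a function $F$ with
\[
\rank(F)\lesssim K^\nu,\qquad\|\one_\Omega-F\|^2\lesssim1/K,\qquad\|F\|_*\lesssim K^{(\nu-1)/2}\log K .
\]
In particular, $e_R(\Omega)\lesssim R^{-1/\nu}$.
\end{theorem}

\subsection{Lower Bounds}

The lower bounds come from one inequality.

\begin{proposition}\label{prop:key}
If $D\ge3$ and $\Omega$ is curved, then for all $K\ge C$ and all $F$ of finite rank,
\begin{equation}\label{eq:key}
1\lesssim K^{1/2}\|\one_\Omega-F\|+K^{-(\nu-1)/2}\|F\|_* .
\end{equation}
\end{proposition}

A \emph{stagewise expansion} starts from $F_0=0$ and sets $F_r=F_{r-1}+\lambda_rb^{(r)}$, where $b^{(r)}$ is any atom and $\lambda_r=\langle\one_\Omega-F_{r-1},b^{(r)}\rangle$. Repeatedly fitting a rank-1 model to the residual is an example. For $D=2$ that procedure yields the singular value decomposition.

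\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\Omega$ be a region.
\begin{enumerate}
\item If $\Omega$ is $m$-curved, then $e_R(\Omega)\gtrsim R^{-1/m}$. Hence $e_R(\Omega)\gtrsim1/R$ always, and
\[
e_R(\Omega)\asymp R^{-2/D}\quad\text{if $D$ is even and $\Omega$ is curved.}
\]
\item If $D\ge3$, $\Omega$ is curved and $\|\one_\Omega-F\|^2\le\epsilon\le c$, then $\|F\|_*\gtrsim\epsilon^{-(\nu-1)/2}$.
\item If $D\ge3$ and $\Omega$ is curved, no stagewise expansion has $\|\one_\Omega-F_R\|^2=o(R^{-1/\nu})$.
\end{enumerate}
\end{theorem}

\subsection{Classification and Rotation}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $D\ge3$ and let $\Omega$ be an analytic region.
\begin{enumerate}
\item If $\Omega$ is flat, then for every $K\ge2$ some $F$ has $\rank(F)\lesssim K\log^2K$, $\|\one_\Omega-F\|^2\lesssim1/K$ and $\|F\|_*\lesssim\log K$. Hence $1/R\lesssim e_R(\Omega)\lesssim(\log R)^2/R$ for $R\ge2$.
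\item If $\Omega$ is not flat, then it is curved when $D=3$ and $2$-curved when $D\ge4$. Hence $e_R(\Omega)\gtrsim R^{-1/2}$ for $D\ge4$, and $e_R(\Omega)\asymp R^{-1/2}$ for $D=4$.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark 1: }
This determines the exponent of $e_R$ for every analytic region when $D=4$. When $D=3$ it determines the exponent of the nuclear norm needed for squared error $\epsilon$. That norm is $O(\log(1/\epsilon))$ for flat analytic regions, and is of order $\epsilon^{-1/6}$, up to a logarithm, for all other analytic regions.

The slow rate is the typical one.

\begin{proposition}[Rotation]\label{prop:generic}
Let $\Omega$ be a region.
\begin{enumerate}
\item For almost every $D\times D$ matrix $M$, the region $M\Omega$ is curved.
\item If $D\in\{3,4\}$ and $\partial\Omega$ is not a union of spheres, then almost every rotation of $\Omega$ is curved.
\item If $D\in\{3,4\}$, the ellipsoid $\{x:x\trans Ax\le1\}$ is flat when $A$ is diagonal and curved otherwise.
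\end{enumerate}
\end{proposition}

\noindent\textit{Remark 2: }
Tilting an aligned ellipsoid in $\R^4$, however slightly, thus raises the rank needed for squared error $\epsilon$ from about $1/\epsilon$ to order $1/\epsilon^2$, as soon as $A$ ceases to be diagonal. The constant in the lower bound depends on the tilt.

\section{Estimation}\label{sec:estimation}

We adopt the simulation design of \citet{ZLZ}, without the vector covariate and with the signal scaled to have bounded variance. Let $\Omega\subset(0,1)^D$ and divide the unit cube into $p^D$ voxels. The array $\Bbf$ equals $p^{-D/2}$ at voxels with center in $\Omega$ and zero elsewhere. We observe
\begin{equation}\label{eq:model}
y_i=\langle\Bbf,\bm x_i\rangle+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the $\varepsilon_i$ and all entries of the $\bm x_i$ are independent standard normal. In matrix form, $y=\Xbf\Bbf+\varepsilon$.

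We identify an array with the step function that equals $p^{D/2}$ times its entry on each voxel. Then $\|\cdot\|$ is the Frobenius norm, and $\|\Bbf'-\Bbf\|^2$ is also the excess prediction error of $\Bbf'$. The likelihood need not attain its supremum over arrays of rank at most $R$. We therefore let $\hat\Bbf_R$ be any such array whose residual sum of squares is within $1$ of the infimum.

\begin{theorem}[Maximum Likelihood]\label{thm:mle}
In model \eqref{eq:model} let $n\ge CRp$. With probability at least $1-Ce^{-cp}$,
\[
\|\hat\Bbf_R-\Bbf\|^2\lesssim e_R(\Omega)+\frac1p+\frac{Rp}{n}.
\]
If moreover $D$ is even, $\Omega$ is curved and $R\le cp^{D/2}$, then with probability at least $1-Ce^{-cp}$,
\[
\|\hat\Bbf_R-\Bbf\|^2\asymp R^{-2/D}+\frac{Rp}{n}.
\]
\end{theorem}

\noindent\textit{Remark 3: }
Let $\Omega$ be as in Theorem \ref{thm:upper} and $Cp\le n\le cp^{2+\nu}$. The choice $R\asymp(n/p)^{\nu/(1+\nu)}$ gives squared error $O((p/n)^{1/(1+\nu)})$. For curved regions in even order, no rank in the range of the theorem gives a smaller order. The best rank then grows with the sample size.

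\section{Regularized Estimation}\label{sec:regularization}

Instead of fixing the rank, one can allow any number of terms $\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$ and use the penalty $(\rho/D)\sum_{d,r}\|\beta_d^{(r)}\|^D$. By the arithmetic-geometric mean inequality, this gives the nuclear norm estimate studied by \citet{RYC},
\[
\tilde\Bbf\in\mathop{\mathrm{argmin}}_{\Bbf'}\ \frac1n\|y-\Xbf\Bbf'\|^2+\rho\|\Bbf'\|_* .
\]
For this estimate we obtain the exponent in odd order as well.

\begin{theorem}[Regularization]\label{thm:reg}
In model \eqref{eq:model} let $D\ge3$, let $\Omega$ be analytic, and let $Cp\le n\le p^3$. Take $\rho=C_\rho(p/n)^{1/2}$ for a fixed, sufficiently large constant $C_\rho$. The following holds with probability at least $1-Ce^{-cp}$. If $\Omega$ is curved, then
\[
(p/n)^{1/(1+\nu)}\log^{-6}(n/p)\ \lesssim\ \|\tilde\Bbf-\Bbf\|^2\ \lesssim\ (p/n)^{1/(1+\nu)}\log(n/p).
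\]
If $\Omega$ is flat, then $\|\tilde\Bbf-\Bbf\|^2\lesssim(p/n)^{1/2}\log(n/p)$.
\end{theorem}

For three-dimensional images, an aligned ellipsoid is therefore estimated at least at the rate $(p/n)^{1/2}$, and every other ellipsoid at exactly the rate $(p/n)^{3/7}$, up to logarithms.

\section{Discussion}\label{sec:discussion}

The rank needed to represent a smooth region depends on how its boundary curves relative to the axes, and for a typical region the cost grows with the order of the array. We mention three questions that remain.

First, in odd order, large terms that nearly cancel might do better than our construction. For curved analytic regions in $\R^3$ we have only $R^{-1}\lesssim e_R\lesssim R^{-3/4}$. A lower bound $R^{-1+\delta}$ would show that a voxelized ellipsoid of size $p\times p\times p$ has border rank superlinear in $p$. Arguments based on the ranks of matrices that depend linearly on the array cannot give this \citep{EGOW}; see \citet{Lovitz} for a recent linear bound. Second, our estimates are global optimizers. We make no claim about the convergence of block relaxation, or about lasso and ridge penalties on the factors. Third, our rates describe tensor regression in a fixed coordinate system and are not minimax rates for estimating a region. A change of coordinates that makes the boundary additive restores the fast rate, which supports the suggestion of \citet{ZLZ} to consider polar coordinates. It would be useful to learn such coordinates from the data.

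\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:cell}}

Let $u(x)=h(x_D)-\sum_{d<D}A_d(x_d)$. Then $|u|\le C'r$ on $Q$ for some constant $C'$. The sets $\{u\le0\}$ and $\{x_D\le f\}$ agree outside the layer $|x_D-f|\le2C/K$, which has volume $O(r^{D-1}/K)$ in $Q$. Let $S$ be the Fourier series of $\one\{t\le0\}$ on $[-C'r,C'r]$, truncated after $\lceil Kr\rceil$ harmonics. The $k$th coefficient is $O(1/k)$, so the squared $L^2$ error on this interval is $O(1/K)$. Put $F=S(u)\one_Q$. Since $\partial_Du\ge1/2$, integrating first in $x_D$ gives the error bound. By the addition formulas, each harmonic of $u$ is a sum of at most $2^D$ products of univariate functions bounded by one. This gives the bounds on the rank and the nuclear norm. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

We may assume that $K$ is large. Cover $\Omega$ by a fixed grid of small cubes. A cube that misses the boundary contributes at most one term. Every other cube is a \emph{graph cube}: after permuting and reflecting the axes, $\Omega$ is given in it by $x_D\le f(x')$, where $f$ is smooth near the base and its graph lies in $\partial\Omega$. If $\Omega$ is analytic, so is $f$. It suffices to treat one graph cube.

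Subdivide dyadically all cubes that meet the graph, down to the first side length $r_0$ that is at most $K^{-1/2}$ if $D\ne3$, or at most $K^{-1/3}$ if $D=3$. When $D=3$ some cubes will be subdivided further. Let $N_r$ be the number of cubes of side $r$ that are produced and meet the graph, so that $N_r\lesssim r^{1-D}$. A final cube that misses the graph needs at most one term, of norm $r^{D/2}$, and its parent meets the graph. We apply Lemma \ref{lem:cell} to the other final cubes. The sum $F$ satisfies
\begin{equation}\label{eq:sums}
\begin{gathered}
\rank(F)\lesssim r_0^{1-D}+\sum_{r\le r_0}N_rKr,\qquad \text{squared error}\lesssim\frac1K\sum_{r\le r_0}N_rr^{D-1},\\
\|F\|_*\lesssim\Big(r_0^{1-D/2}+\sum_{r\le r_0}N_rr^{D/2}\Big)\log K,
\end{gathered}
\end{equation}
where the sums run over dyadic side lengths. If $D\ne3$, then \eqref{eq:add} holds at side $r_0$ with $h(t)=t$ and the linear Taylor polynomial of $f$, and \eqref{eq:sums} proves the theorem.

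Let $D=3$ and write the coordinates as $(x,y,z)$. In a cube of side $r\le r_0$ that meets the graph, take a point of the graph as the origin. Let $a,b,e$ be the values of $f_1,f_2,f_{12}$ there, and let $\theta=Kr^3\le1$. With $C_0$ a large constant, call the cube \emph{good} if
\[
\text{(i)}\quad\theta|e|\le C_0r\qquad\text{or}\qquad\text{(ii)}\quad\min(|a|,|b|)\ge\theta|e|.
\]
Subdivide the cubes that are not good. Since $e$ is bounded, (i) holds once $r\le cK^{-1/2}$, so all final cubes have side at least $1/K$.

We check \eqref{eq:add} on a good cube. In case (i), the mixed term $exy$ and the cubic Taylor remainder are both $O(1/K)$, and we take $h(t)=t$. Suppose that (ii) holds and (i) fails. Put $\mu=\max(|a|,|b|)$ and $\kappa=e/(ab)$. Then $\mu\ge C_0r$ and $|\kappa|\le1/(\theta\mu)$. On the base,
\[
|f|\le C\mu r,\qquad f^2=(ax+by)^2+O(\mu r^3),\qquad|\kappa f|\le Cr/\theta\le C|e|/C_0\le1/2 .
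\]
Let $h(t)=t-\kappa t^2/2$ for $|\kappa t|\le1/2$, continued linearly as a $C^1$ function. The terms $exy$ and $-\kappa abxy$ in $h(f)$ cancel, so
\[
h(f)=ax+by+\tfrac12(f_{11}(0)-\kappa a^2)x^2+\tfrac12(f_{22}(0)-\kappa b^2)y^2+O(r^3/\theta).
\]
As $r^3/\theta=1/K$, this is \eqref{eq:add}.

If a cube is not good, then $r<\theta|e|/C_0$. On its base we then have $|f_{12}|\ge|e|/2$ and $\min(|f_1|,|f_2|)<2\theta|e|$. The base therefore lies in
\[
E_\theta=\{|f_1|<4\theta|f_{12}|\}\cup\{|f_2|<4\theta|f_{12}|\}.
\]
We claim that $E_\theta$ has area $O(\theta)$. By symmetry it is enough to consider the first set, which is empty if $f_1\equiv0$. Otherwise, near any point $(x_0,y_0)$, the Weierstrass preparation theorem gives
\[
f_1=(x-x_0)^k\,g(x,y)\prod_{j=1}^N(y-z_j(x)),
\]
with $g$ analytic and nonvanishing and $z_j(x)\in\mathbb C$. Thus $|f_{12}/f_1|\le C+\sum_j|y-z_j(x)|^{-1}$ almost everywhere. For small $\theta$, the set is confined to values of $y$ within $O(\theta)$ of a root. Compactness proves the claim.

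Each base lies under $O(1)$ cubes that meet the graph, so $O(\theta/r^2)=O(Kr)$ cubes of side $r$ are subdivided. Hence $N_r\lesssim Kr$ for all $r\le r_0$. The three sums in \eqref{eq:sums} are then $O(K^{4/3})$, $O(1)$ and $O(K^{1/6})$. \qed

\subsection*{Proof of Proposition \ref{prop:key}}

Near the point in the definition of a curved region, write $\Omega=\{x_D\le f(x')\}$, after a reflection if needed. Let $w_0$ be the projection of that point on $x'$.

\medskip\noindent\emph{The case $D\ge4$.}
For $q,\xi\in\R^D$ define the unit vectors
\[
g_{q,\xi}(x)=(K/\pi)^{D/4}\exp\{-K|x-q|^2/2+iK\xi\cdot(x-q)\}.
\]
They are products of the corresponding univariate functions. In $k$ variables, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\iint|\langle b,g_{q,\xi}\rangle|^2\,dq\,d\xi=(2\pi/K)^k\|b\|^2 .
\end{equation}
For $(w,\tau)$ in a small ball $U\subset\R^{D-1}\times\R$ centered at $(w_0,1)$, take $q=(w,f(w))$ and $\xi=\tau(-\nabla f(w),1)$. The derivative of $(w,\tau)\mapsto(q,\xi)$ at the center is an isomorphism onto $\Lambda$. Under it, the derivative of the map $\pi_d(w,\tau)=(q_d,\xi_d)$ becomes $L_d$. Define the seminorm
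\[
\mathcal N(F)=\int_U|\langle F,g_{q,\xi}\rangle|\,dw\,d\tau .
\]
We show that, for all $F\in L^2$ and all atoms $b$,
\begin{equation}\label{eq:three}
\mathcal N(F)\lesssim K^{-D/4}\|F\|,\qquad\mathcal N(\one_\Omega)\gtrsim K^{-D/4-1/2},\qquad\mathcal N(b)\lesssim K^{-D/2}.
\end{equation}
The triangle inequality then gives \eqref{eq:key} with $\nu=D/2$.

For the first bound, $|\langle g_{q,\xi},g_{\tilde q,\tilde\xi}\rangle|=\exp\{-K(|q-\tilde q|^2+|\xi-\tilde\xi|^2)/4\}$, and $w$ and $\tau$ are among the coordinates of $(q,\xi)$. The Gram kernel on $U\times U$ therefore has absolute row integrals $O(K^{-D/2})$. Schur's test gives $\int_U|\langle F,g_{q,\xi}\rangle|^2\lesssim K^{-D/2}\|F\|^2$, and we apply the Cauchy--Schwarz inequality.

For the second bound, extend $f$ smoothly to $\R^{D-1}$ and replace $\Omega$ by $\{x_D\le f\}$. This changes the inner products by $O(e^{-cK})$. Two integrations by parts give, uniformly in $a\in\R$ and in $\tau$ near $1$,
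\[
\int_{-\infty}^ae^{-Kt^2/2-iK\tau t}\,dt=\frac{i}{K\tau}e^{-Ka^2/2-iK\tau a}+O(K^{-3/2}).
\]
Use this for the integral in $x_D$, with $a=f(x')-f(w)$, and substitute $x'=w+K^{-1/2}v$. By dominated convergence, uniformly on $U$,
\[
K^{D/4+1/2}\langle\one_\Omega,g_{q,\xi}\rangle\longrightarrow\frac{i}{\pi^{D/4}\tau}\int_{\R^{D-1}}\exp\Big\{-\frac{|v|^2+(\nabla f(w)\cdot v)^2+i\tau\,v\trans\nabla^2f(w)v}{2}\Big\}\,dv .
\]
This Gaussian integral is continuous in $(w,\tau)$ and never zero, which proves the bound.

For the third bound let $D\ge5$ be odd. We use the following result, which combines the finiteness criterion of \citet{BCCT} with the main theorem of \citet{BBBCF}.

\begin{quote}
Let $\pi_1,\ldots,\pi_D$ be smooth maps from a neighborhood of a point of $\R^D$ to $\R^2$. Suppose that their derivatives $L_d$ at that point are surjective and satisfy $\sum_d\dim L_dW\ge2\dim W$ for all subspaces $W$. Then there are a neighborhood $U$ and a constant $C$ such that $\int_U\prod_d(G_d\circ\pi_d)^{1/2}\le C\prod_d(\int G_d)^{1/2}$ for all integrable $G_d\ge0$.
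\end{quote}

\noindent Surjectivity follows from \eqref{eq:BL} with $W=\Lambda$. Taking $G_d(q_d,\xi_d)=|\langle b_d,g_{q_d,\xi_d}\rangle|^2$ and using \eqref{eq:planch} gives $\mathcal N(b)\lesssim K^{-D/2}$.

Now let $D=2m$, with $I,J$ as in the definition. Suppose that $(v,Hv+s\eta)\in\Lambda$ is annihilated by $L_d$ for all $d\in I$. Then $v\in T_J$ and $(Hv)_I=-s\eta_I$, so $\II(T_I,v)=0$. Hence $v=0$, and then $s=0$. Thus $(\pi_d)_{d\in I}$ is a diffeomorphism on a small $U$, and so is $(\pi_d)_{d\in J}$. For unit functions $b_I(x_I)$ and $b_J(x_J)$, the Cauchy--Schwarz inequality, these two changes of variables and \eqref{eq:planch} give $\mathcal N(b_Ib_J)\lesssim K^{-m}$. This includes all atoms, so \eqref{eq:three} is proved.

In even order we have shown more. Let $\|F\|_{I|J}$ be the sum of the singular values of $F$ as a kernel in $(x_I,x_J)$. For every bounded measurable set $E$ that agrees with $\Omega$ near the chosen point, and all large $K$,
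\begin{equation}\label{eq:unfold}
1\lesssim K^{1/2}\|\one_E-F\|+K^{-(m-1)/2}\|F\|_{I|J},
\end{equation}
with constants depending on $E$. Only the boundary near that point was used.

\medskip\noindent\emph{The case $D=3$.}
We use the fold estimate of \citet{MT}, in its form for Radon transforms in the plane.

\begin{quote}
Let $\Phi(u,v)$ be smooth on an open subset of $\R^2\times\R^2$, with $\Phi_u\ne0$ and $\Phi_v\ne0$. Put $\mathcal J=(\Phi_u^\perp)\trans\Phi_{uv}\Phi_v^\perp$, where $\perp$ is rotation by a right angle. Suppose that wherever $\Phi=\mathcal J=0$, the derivatives of $\mathcal J$ along both curves $\{\Phi(\cdot,v)=0\}$ and $\{\Phi(u,\cdot)=0\}$ are nonzero. Then, for smooth compactly supported $a$, the operator with kernel $a\,\delta(\Phi)$ is bounded from the Sobolev space $H^s$ to $H^{s+1/3}$ for every $s$.
\end{quote}

\noindent The hypothesis says that both projections of the canonical relation have at most fold singularities. Following \citet{Pham}, we apply this to
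\[
\Phi=f(x,y)-f(\tilde x,\tilde y),\qquad u=(x,\tilde y),\quad v=(\tilde x,y).
\]
Let $\psi=f_{12}/(f_1f_2)$, and let a tilde denote evaluation at $(\tilde x,\tilde y)$. Direct calculation gives $\mathcal J=\pm f_1f_2\tilde f_1\tilde f_2(\psi-\tilde\psi)$. The two curves have tangent vectors $(1/f_1,1/\tilde f_2)$ and $(1/\tilde f_1,1/f_2)$. The derivatives of $\psi-\tilde\psi$ along them are $\psi_1/f_1-\tilde\psi_2/\tilde f_2$ and $\psi_2/f_2-\tilde\psi_1/\tilde f_1$. At $(x,y)=(\tilde x,\tilde y)=w_0$ these equal
\[
\pm\Big(\frac{\psi_1}{f_1}-\frac{\psi_2}{f_2}\Big)=\pm\frac{\partial_1\partial_2\log|f_1/f_2|}{f_1f_2}\ne0 .
\]
So the estimate applies with $a=\chi\tilde\chi$, where $\chi\ge0$ is a nonzero smooth function supported near $w_0$. Call the resulting operator $S$.

For smooth real $b_1,b_2$, the image under $f$ of the measure $\chi(x,y)b_1(x)b_2(y)\,dx\,dy$ has a density whose squared $L^2$ norm is
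\[
\langle S(b_1\otimes b_2),b_1\otimes b_2\rangle\lesssim\|b_1\otimes b_2\|_{H^{-1/6}}^2\le\|b_1\|_{H^{-1/6}}^2\|b_2\|^2 .
\]
By the Cauchy--Schwarz inequality and density, for all real $b_d\in L^2$,
\begin{equation}\label{eq:tri}
\Big|\iint\chi(x,y)\,b_1(x)b_2(y)b_3(f(x,y))\,dx\,dy\Big|\lesssim\|b_1\|_{H^{-1/6}}\|b_2\|\|b_3\| .
\end{equation}
Reflect $x$ so that $f_1>0$. Choose $s=C/K$ so that $f(x+s,y)\ge f(x,y)+1/K$ on the support of $\chi$, and define
\[
\ell(F)=K\iint\chi(x,y)\int_0^{1/K}\big[F(x+s,y,f(x,y)+t)-F(x-s,y,f(x,y)+t)\big]\,dt\,dx\,dy .
\]
Then $\ell(\one_\Omega)=\iint\chi$ and $|\ell(F)|\lesssim K^{1/2}\|F\|$. For an atom $b$, the value $\ell(b)$ is the integral in \eqref{eq:tri}, with $b_3$ replaced by a moving average and $b_1$ by $b_1(\cdot+s)-b_1(\cdot-s)$. Since $|\sin(s\xi)|\le|s\xi|^{1/6}$, this difference has $H^{-1/6}$ norm $O(K^{-1/6})$. Hence $|\ell(F)|\lesssim K^{-1/6}\|F\|_*$. Writing $\ell(\one_\Omega)=\ell(\one_\Omega-F)+\ell(F)$ gives \eqref{eq:key} with $\nu=4/3$. \qed

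\subsection*{Proof of Theorem \ref{thm:lower}}

\emph{Part 1.} First let $D=2m$, and let $E$ be the part of $\Omega$ in a small cube that has the given point in its interior. We show that $\liminf_RR^{1/m}e_R(E)>0$.

If $m=1$, the boundary is the graph of a function $f$ with $f'\ne0$. Restrict to a rectangle $[a,b]\times f([a,b])$ and substitute $x_2=f(t)$. This preserves rank and changes norms by bounded factors. It turns $\one_E$ into the Volterra kernel $\one\{t\le x_1\}$ or its transpose. The singular values of that kernel are proportional to $1/(2r-1)$, which gives the claim.

If $m\ge2$, let $s_1\ge s_2\ge\cdots$ be the singular values of $\one_E$ as a kernel in $(x_I,x_J)$, and put $t_R=\sum_{r>R}s_r^2$. The proof of Theorem \ref{thm:upper} for a graph cube gives $t_R\le e_R(E)\lesssim R^{-1/m}$. Since $Rs_{2R}^2\le t_R$, it follows that $\sum_{r\le R}s_r\lesssim R^{(m-1)/(2m)}$. Apply \eqref{eq:unfold} to the singular value expansion truncated at $R$ terms:
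\[
1\lesssim(Kt_R)^{1/2}+(R^{1/m}/K)^{(m-1)/2}.
\]
Taking $K$ to be a large multiple of $R^{1/m}$ gives $t_R\gtrsim R^{-1/m}$, as required.

If $D>2m$, fix the coordinates outside $I\cup J$ at a value $z$, and let $E_z$ be the slice of $\Omega$ within a small cube of $\R^{2m}$. For $z$ in an open set $Z$, the preceding argument applies to $E_z$. Slicing does not increase rank, so $e_R(\Omega)\ge\int_Ze_R(E_z)\,dz$. Fatou's lemma gives $\liminf_RR^{1/m}e_R(\Omega)>0$. Since $e_R$ is nonincreasing, the bound holds for all $R$.

\emph{Part 2.} Take $K$ to be a small multiple of $1/\epsilon$ in \eqref{eq:key}.

\emph{Part 3.} Step $r$ lowers the squared error by $\lambda_r^2$, so $\sum_{r>R}\lambda_r^2\le\|\one_\Omega-F_R\|^2$. Suppose that the right side is $o(R^{-1/\nu})$. As $\nu>1$, the Cauchy--Schwarz inequality on dyadic blocks gives $\|F_R\|_*=o(R^{(\nu-1)/(2\nu)})$. This contradicts \eqref{eq:key} with $K=R^{1/\nu}$. \qed

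\subsection*{Proof of Theorem \ref{thm:dichotomy}}

\emph{Part 1.} Work in one graph cube. Each component of $\partial\Omega$ is a compact connected analytic hypersurface and has an oblique point, so oblique points are dense. Near one of them, additivity gives $f_ku_l'=f_lu_k'$ for $k,l<D$. Fixing all variables but $x_k$ in this identity, for some $l\ne k$, shows that $u_k'$ extends to a meromorphic function $v_k\not\equiv0$ near the $k$th edge of the base. By analytic continuation, $f_kv_l=f_lv_k$ on the base.

Cut the edges at the finitely many zeros and poles of the $v_k$, and consider one of the resulting open boxes. Reflect the axes so that all $v_k>0$. Now let $u_k$ be an antiderivative of $v_k$ on the $k$th side of the box, and put $s=\sum_{k<D}u_k(x_k)$. The box is convex in the coordinates $u_k$, and $\nabla f$ is parallel to $\nabla s$. Hence $f=g(s)$ for a univariate function $g$. Along the main diagonal of the box, $s$ increases through all its values, and $f$ is analytic up to the endpoints. So $g$ has finitely many monotone pieces. Above this box, $\one\{x_D\le f\}$ is therefore almost everywhere a signed sum of finitely many functions $\one\{s-w(x_D)>0\}$, with $w$ measurable and possibly infinite.

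Delete the strips of width $1/K$ along the faces of the box, at a cost $O(1/K)$ in squared error. On the remaining box, $|s|\le K^C$ and $v_1\ge K^{-C}$ for large $K$. We may truncate $w$ so that $u=s-w$ satisfies $|u|\le L=3K^C$. With $\delta=K^{-C-1}$, the set $\{|u|\le\delta\}$ has volume $O(1/K)$. Thus $\one\{u>0\}$ may be replaced by $T(u)$, where
\[
T=\one_{[\delta/2,\,L+\delta/2]}*\delta^{-1}\one_{[-\delta/2,\,\delta/2]}.
\]
Since $|\hat T(t)|\le\min\{L,\,2/|t|,\,4/(\delta t^2)\}$, Fourier inversion gives $T(u)=a\,E\cos(tu+\phi)$ for a random pair $(t,\phi)$ and a number $a\lesssim\log K$. We use Maurey's sampling argument, as in \citet{Barron}. The average of $\lceil K\log^2K\rceil$ independent copies of $a\cos(tu+\phi)$ has variance $O(1/K)$ at every point, so some realization has squared error $O(1/K)$. Each cosine is a sum of at most $2^D$ products bounded by one. This gives the rank and nuclear norm bounds. The lower bound on $e_R$ is in Theorem \ref{thm:lower}.

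\emph{Part 2.} This is the standard differential test for additivity; compare \citet{ER} and \citet{Pham}. Suppose that $\Omega$ is not curved ($D=3$) or not $2$-curved ($D\ge4$), and work near any oblique point $x^0$. It suffices to find nonvanishing functions $v_k(x_k)$ with $\nabla f$ parallel to $(v_1,\ldots,v_{D-1})$. For then $f=g(\sum_ku_k)$ with $u_k'=v_k$ and $g'\ne0$, the boundary is $\sum_ku_k-g^{-1}(x_D)=0$, and $\Omega$ is flat.

If $D=3$, the equation $\partial_1\partial_2\log|f_1/f_2|=0$ gives $f_1/f_2=v_1/v_2$. If $D\ge4$, take $I=\{i,D\}$ and $J=\{k,l\}$ for distinct $i,k,l<D$. The pairing of $T_I$ with $T_J$ is a nonzero multiple of $f_{ik}f_l-f_{il}f_k$. It vanishes, so $f_k/f_l$ depends only on $x_k$ and $x_l$. For $k\ge2$ let $v_k$ be $f_k/f_1$ evaluated at $x_1=x_1^0$. Then $f_k/f_l=v_k/v_l$ for $k,l\ge2$. The function $f_1v_k/f_k$ is thus the same for all $k\ge2$, and it depends only on $x_1$ and $x_k$. Comparing $k=2$ with $k=3$ shows that it is a function $v_1(x_1)$. \qed

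\subsection*{Proof of Proposition \ref{prop:generic}}

Fix a boundary point. The derivatives of $f$ at its image under $M$ are rational functions of $M$. A rational function on the space of matrices, or on $SO(D)$, that is nonzero somewhere is nonzero almost everywhere. In particular, the image point is oblique for almost every $M$ in either space.

\emph{Part 2.} A compact connected hypersurface all of whose points are umbilic is a sphere. So at some point $\II$ is not a multiple of the inner product. There we can choose orthonormal tangent vectors $v,w$ with $\II(v,v)\,\II(v,w)\ne0$.

If $D=4$, rotate so that $\eta$, $v$ and $w$ are parallel to $(1,1,1,1)$, $(1,-1,0,0)$ and $(0,0,1,-1)$. The pairing of $T_{\{1,2\}}$ with $T_{\{3,4\}}$ is then nonzero. If $D=3$, consider
\[
P=f_2^2(f_1f_{112}-f_{11}f_{12})-f_1^2(f_2f_{122}-f_{12}f_{22}),
\]
which equals $f_1^2f_2^2\,\partial_1\partial_2\log|f_1/f_2|$ at oblique points. Rotate so that $v=(1,0,0)$ and $\eta$ is parallel to $(0,1,1)$. Then $f_1=0$ and $f_2\ne0$, so $P=-f_2^2f_{11}f_{12}$ is a nonzero multiple of $\II(v,v)\,\II(v,w)$. In both cases the relevant quantity is nonzero for one rotation, and hence for almost all.

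\emph{Part 3.} The diagonal case is immediate. Otherwise we may assume $A_{13}\ne0$. The normal $\zeta=Ax$ takes all directions, and $\II$ is a multiple of the restriction of $A$. If $D=4$, the pairing for $I=\{1,2\}$ and $J=\{3,4\}$ is a multiple of $(\zeta_2,-\zeta_1)A_{IJ}(\zeta_4,-\zeta_3)\trans$, which is a nonzero polynomial in $\zeta$. If $D=3$, take a point with $\zeta_1=0$ and $\zeta_2\zeta_3\ne0$. As above, $P$ is a nonzero multiple of $A_{11}(A_{12}\zeta_3-A_{13}\zeta_2)$. This is nonzero at a suitable such point, and then $P\ne0$ at nearby oblique points.

\emph{Part 1.} Take a boundary point farthest from the origin. There $\II$ is definite. As $M$ varies, the pair $(\nabla f,\nabla^2f)$ at the image point takes all values in a nonempty open set. For $D=3$, some $M$ makes the point nonumbilic, and we argue as in part 2. For other $D$ it suffices to show that the curvature condition holds for all pairs $(\nabla f,\nabla^2f)$ outside a proper algebraic set. For even $D$ this is clear, because the pairing on $T_I\times T_J$ can be prescribed freely.

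Let $D=2k+1\ge5$. In the coordinates $(w,\tau)$, the maps $L_d$ are polynomial in $(\nabla f,\nabla^2f)$. Upper bounds on $\dim L_dW$ are closed algebraic conditions on these parameters and $W$, and Grassmannians are projective varieties. Hence the complex parameters for which some complex subspace violates \eqref{eq:BL} form an algebraic set. We exhibit a point outside it.

Choose $\theta_1,\ldots,\theta_k\in(-\pi/2,\pi/2)$ with $\sum_je^{2i\theta_j}=1/2$. This is possible because $k\ge2$: use conjugate pairs, together with one zero angle if $k$ is odd. Let $\Pi_0$ be the orthogonal projection of $\R^D$ on $\eta=(1,\ldots,1)$, and $\Pi_j$ the projection on the discrete Fourier modes $\pm j$. Put $G=\sum_j\tan(\theta_j)\Pi_j$, and consider the hypersurface $\eta\cdot x+x\trans Gx/2=0$ at the origin. Here $\Lambda=\{(v,Gv+s\eta):v\perp\eta,\ s\in\R\}$. Identifying $(v,\xi)$ with $v+i\xi$, we have
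\[
\Lambda=V\R^D,\qquad V=i\Pi_0+\sum_je^{i\theta_j}\Pi_j .
\]
The matrix $V$ is symmetric and unitary, and the diagonal entries of $V^2$ equal $(2\sum_je^{2i\theta_j}-1)/D=0$. The real and imaginary parts of each row of $V$ are therefore orthogonal, with squared length $1/2$. It follows that the operators $P_d=2L_d^*L_d$ on $\Lambda$ are orthogonal projections whose sum is twice the identity. For any subspace $W$ of the complexification of $\Lambda$, with orthogonal projection $P_W$,
\[
2\dim W=\sum_d\mathrm{tr}(P_dP_W)\le\sum_d\rank(P_dP_W)=\sum_d\dim L_dW .
\]
This is \eqref{eq:BL}. \qed

\subsection*{Proof of Theorem \ref{thm:mle}}

We have $\|\Bbf-\one_\Omega\|^2\lesssim1/p$, since the boundary meets $O(p^{D-1})$ voxels. Restricting to the unit cube and averaging over voxels is an orthogonal projection that acts on each factor separately. It increases neither rank nor nuclear norm. Every approximation $F$ thus yields an array within $\|\one_\Omega-F\|+Cp^{-1/2}$ of $\Bbf$.

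For a bounded set $\mathcal T$ of arrays, let $w(\mathcal T)=E\sup_{\Delta\in\mathcal T}|\langle g,\Delta\rangle|$, with $g$ standard normal. The deviation inequality of \citet{LMPV} states that, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:dev}
\sup_{\Delta\in\mathcal T}\big|\|\Xbf\Delta\|-\sqrt n\|\Delta\|\big|\lesssim w(\mathcal T)+t\sup_{\Delta\in\mathcal T}\|\Delta\| .
\end{equation}
Let $\mathcal T$ consist of the unit arrays in the directions $\Delta=\Bbf'-\Bbf$ with $\rank(\Bbf')\le R$. Each $\langle\Delta,\bm x\rangle$ is a polynomial of degree $D$ in $DRp$ parameters. By the bound of \citet{Warren} on sign patterns, the half-spaces $\{\bm x:\langle\Delta,\bm x\rangle>0\}$ form a class of VC dimension $O(Rp)$. By \citet{Haussler}, a subfamily that is $\delta$-separated in Gaussian measure has at most $(C/\delta)^{CRp}$ members. The measure of the symmetric difference of two such half-spaces is the angle between their normals divided by $\pi$. Dudley's entropy integral now gives $w(\mathcal T)\lesssim\sqrt{Rp}$.

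Let $\mathcal L(\Delta)=\|\varepsilon-\Xbf\Delta\|^2-\|\varepsilon\|^2$. The array $\Xbf\trans\varepsilon/\|\varepsilon\|$ is standard normal. By \eqref{eq:dev} and Gaussian concentration, with probability at least $1-Ce^{-cp}$, all $\Delta$ as above satisfy $\|\Xbf\Delta\|^2\le2n\|\Delta\|^2$ and
\begin{equation}\label{eq:loss}
\tfrac12n\|\Delta\|^2-C\sqrt{nRp}\,\|\Delta\|\le\mathcal L(\Delta)\le2n\|\Delta\|^2+C\sqrt{nRp}\,\|\Delta\| .
\end{equation}
Comparing $\hat\Delta=\hat\Bbf_R-\Bbf$ with a nearly best approximation of rank $R$ proves the first assertion. With Theorem \ref{thm:upper}, it also proves the upper bound in the second.

For the lower bound, Theorem \ref{thm:lower} and $R\le cp^{D/2}$ give
\[
\|\hat\Delta\|\ge e_R(\Omega)^{1/2}-Cp^{-1/2}\gtrsim R^{-1/D}.
\]
This suffices unless $Rp/n>C_1R^{-2/D}$, for a large constant $C_1$. In that case $R\ge2$. Choose $\Bbf_0$ of rank at most $\lceil R/2\rceil$ such that $\Delta_0=\Bbf_0-\Bbf$ has $\|\Delta_0\|^2\lesssim R^{-2/D}$. Let $\mathcal V$ be the space of arrays supported on $\lfloor R/2\rfloor$ fixed parallel fibers. It has dimension $k=\lfloor R/2\rfloor p\ge Rp/3$, and every array in $\Bbf_0+\mathcal V$ has rank at most $R$. Let $\Pi$ be the orthogonal projection on $\Xbf\mathcal V$, which almost surely has dimension $k$. Take $v\in\mathcal V$ with $\Xbf v=\Pi\varepsilon$. Then
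\[
\mathcal L(\Delta_0+v)=-\|\Pi\varepsilon\|^2-2\langle\varepsilon-\Pi\varepsilon,\Xbf\Delta_0\rangle+\|\Xbf\Delta_0\|^2 .
\]
For large $C_1$ we have $\|\Xbf\Delta_0\|^2\le k/400$. Given $\Xbf$, with probability at least $1-Ce^{-ck}$, we have $\|\Pi\varepsilon\|^2\ge k/2$, and the inner product is at most $\sqrt k\|\Xbf\Delta_0\|$ in absolute value. Hence $\mathcal L(\hat\Delta)\le1-k/3\le-k/4$. Here we may assume that $p$ is large, since the probability bound is otherwise vacuous. The left inequality in \eqref{eq:loss} now gives $\|\hat\Delta\|^2\gtrsim Rp/n$. \qed

\subsection*{Proof of Theorem \ref{thm:reg}}

In the flat case read $\nu=1$. Put $K=(n/p)^{1/(1+\nu)}\le p$ and $N=K^{(\nu-1)/2}\log K$, so that $\rho N\asymp K^{-1}\log K$. Theorem \ref{thm:upper} or Theorem \ref{thm:dichotomy}, followed by averaging over voxels, gives an array $\Bbf_0$ with $\|\Bbf_0-\Bbf\|^2\lesssim1/K$ and $\|\Bbf_0\|_*\lesssim N$.

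The bound on $w(\mathcal T)$ above, with $R=1$ and $\Bbf$ replaced by zero, shows that the unit ball of the nuclear norm has $w\lesssim\sqrt p$. Hence, with probability at least $1-Ce^{-cp}$, we have $\|\Xbf(\Bbf_0-\Bbf)\|^2\lesssim n/K$ and, for all arrays $\Delta$,
\begin{equation}\label{eq:nuc}
\frac2n|\langle\varepsilon,\Xbf\Delta\rangle|\le\frac\rho2\|\Delta\|_*,\qquad\|\Delta\|\le n^{-1/2}\|\Xbf\Delta\|+C\rho\|\Delta\|_* .
\end{equation}
Comparing the objective at $\tilde\Bbf$ and at $\Bbf_0$ gives
\[
\frac1n\|\Xbf(\tilde\Bbf-\Bbf)\|^2+\frac\rho2\|\tilde\Bbf\|_*\le\frac1n\|\Xbf(\Bbf_0-\Bbf)\|^2+\frac{3\rho}2\|\Bbf_0\|_*\lesssim\frac{\log K}{K}.
\]
In particular $\|\tilde\Bbf\|_*\lesssim N$. The second inequality in \eqref{eq:nuc}, applied to $\tilde\Bbf-\Bbf_0$, then gives $\|\tilde\Bbf-\Bbf\|^2\lesssim K^{-1}\log K$. This proves both upper bounds.

If $\Omega$ is curved, apply \eqref{eq:key} to $F=\tilde\Bbf$, with $K$ replaced by a large multiple $K'$ of $N^{2/(\nu-1)}=K(\log K)^{2/(\nu-1)}$. This gives $\|\one_\Omega-\tilde\Bbf\|^2\gtrsim1/K'$. Since $\nu\ge4/3$ and $n\le p^3$, we have $K'\lesssim K\log^6K$ and $K\le p^{6/7}$. For large $p$, the discretization error $O(1/p)$ is therefore negligible compared with $1/K'$, and the lower bound follows. \qed

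\end{document}
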